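# Correlation Clustering with Existential Cluster Constraints at No Loss in Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An existential cluster constraint asserts that some cluster has certain features and lacks others. Such constraints were proposed as user feedback for correlation clustering, with an inference heuristic that guarantees neither feasibility nor cost. We show that they can be enforced at no loss in approximation. Given any unconstrained clustering, we find one that satisfies every constraint and exceeds the constrained optimum by essentially no more than the given clustering exceeds the unconstrained optimum. Thus every $\alpha$-approximation for minimizing disagreements yields an $(\alpha+\varepsilon)$-approximation under constraints. For $L$ positive features in total, the time is $2^{O_\varepsilon(L\log L)}$ times a polynomial, which is nearly optimal under the Exponential Time Hypothesis. The same guarantee holds, in polynomial time, for any fixed number of much stronger constraints that bound the size and composition of a cluster. In contrast, a fixed set of constraints asserting that *no* cluster has given features makes a $(3/2-\varepsilon)$-approximation *NP*-hard.

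## 1. Introduction

Deployed clustering systems make mistakes, and their users are often the first to notice. A system that accepts corrections must then solve an inference problem. It needs a new clustering that obeys the user and still agrees with the learned similarities as well as possible.

Corrections are traditionally given as must-link and cannot-link pairs (Wagstaff & Cardie, 2000) or as requests to split and merge (Balcan & Blum, 2008). Angell et al. (2022) let the user describe a cluster that ought to exist, by listing features that it has and features that it lacks. Their experiments on author coreference found that this substantially reduces the input needed from the user. They also proved that satisfying such constraints is *NP*-hard. Their inference algorithm, which rounds a semidefinite program, may leave constraints unsatisfied and comes with no bound on its cost.

This leaves open how much clustering quality must be given up to honor the feedback. Experience with other constraints suggests a real loss. Unconstrained correlation clustering has a $(1.485+\varepsilon)$-approximation (Cao et al., 2024), whereas with arbitrary cannot-link pairs it is at least as hard to approximate as vertex cover (Cao & Xu, 2026a). The generic remedy is to move from an $\alpha$-approximation to the nearest feasible clustering. The triangle inequality then gives the ratio $2\alpha+1$, which is 3 even for an optimal starting point.

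We prove that a bounded amount of existential feedback causes no such loss. Let $\mathrm{OPT}$ and $\mathrm{OPT}_\Xi$ be the optimal costs without and with the constraints $\Xi$. From any clustering $P$ we compute a clustering $C$ that satisfies $\Xi$ and has

$$\mathrm{cost}(C)-\mathrm{OPT}_\Xi\;\le\;\mathrm{cost}(P)-\mathrm{OPT}+\varepsilon\,\big(\mathrm{cost}(P)+\mathrm{OPT}_\Xi\big).\tag{1}$$

The clustering $P$ may come from any algorithm or heuristic. It can be computed once, before the first round of feedback.

The proof has two steps. First, we exchange the large clusters of $P$ with those of the constrained optimum. This shows that some clustering satisfying (1) differs from $P$ in few vertices. Second, we search that neighborhood of $P$ with small additive error, even when it is exponentially large.

### 1.1. Contributions

- **Lossless Inference.** We achieve (1) for existential constraints, in time that is fixed-parameter tractable in the number of positive features. We know of no earlier approximation guarantee for this problem. (Section 4)
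- **Stronger Feedback.** We also achieve (1) for any fixed number of constraints that place quotas on a cluster, over arbitrarily many disjoint groups of vertices. This extends the approximation scheme of Giotis & Guruswami (2006) for $k$ clusters to size bounds and group quotas. (Section 4)
- **Locality of Repair.** We bound the number of vertices that must move to honor the feedback near-optimally. (Section 3.1)
- **Separation.** We show that negated existential constraints make correlation clustering strictly harder to approximate, unless *P = NP*. (Section 3.2)

## 2. Problem Setup

This section fixes the objective, the features, and the way we measure changes to a clustering.

### 2.1. Correlation Clustering

There is a set $V$ of $n$ vertices, and each pair has a rational similarity $a_{uv}\in[0,1]$. A *clustering* $C$ is a partition of $V$. We write $C(v)$ for the cluster of $v$, and set $C_{uv}=1$ if $C(u)=C(v)$ and $C_{uv}=0$ otherwise. Define

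$$\mathrm{cost}(C)=\sum_{u<v}|a_{uv}-C_{uv}|=\sum_{u<v}\big(a_{uv}+(1-2a_{uv})\,C_{uv}\big).\tag{2}$$

For $a_{uv}\in\{0,1\}$ this is the number of disagreements (Bansal et al., 2004). Fractional values cover classifier probabilities and consensus clustering (Ailon et al., 2008). With $w_{uv}=2a_{uv}-1$, the cost ranks clusterings exactly as the objective of Angell et al. (2022) does. All our approximation guarantees refer to (2).

The distance between two clusterings is $d(C,C')=\sum_{u<v}|C_{uv}-C'_{uv}|$. By the triangle inequality, $d(C,C')\le\mathrm{cost}(C)+\mathrm{cost}(C')$.

### 2.2. Features and Groups

Each vertex $v$ has a set $\Phi(v)$ of discrete features, and a cluster $S$ has the features $\Phi(S)=\bigcup_{v\in S}\Phi(v)$. For constraints that count vertices, we are also given a partition of $V$ into *groups* $V_1,\dots,V_T$. The number of groups is unrestricted.

### 2.3. Initial Clustering

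We are given a clustering $P$, whose *excess* is $\mathrm{exc}(P)=\mathrm{cost}(P)-\mathrm{OPT}$. We use $2n$ *labels*. The clusters of $P$ receive distinct labels, and the remaining labels are *spare*. Let $p(v)$ be the label of $v$, and let $P_\ell$ be the possibly empty set of vertices with label $\ell$.

Any assignment of labels to vertices induces a clustering. It *moves* $v$ if it gives $v$ a label other than $p(v)$. A clustering is *within $x$ moves* of $P$ if it is induced by an assignment that moves at most $x$ vertices.

## 3. Existential Cluster Constraints

Following Angell et al. (2022), an *$\exists$-constraint* $\xi$ consists of positive features $\xi^+$ and negative features $\xi^-$. A cluster $S$ satisfies it if $\xi^+\subseteq\Phi(S)$ and $\xi^-\cap\Phi(S)=\emptyset$. We assume $\xi^+\neq\emptyset$, adding a feature common to all vertices if necessary. For a set $\Xi$ of such constraints, let $L=\sum_{\xi\in\Xi}|\xi^+|$. Negative features are not counted.

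We also consider a stronger form of feedback. A *quota constraint* $\xi$ consists of integer intervals $I_\xi\subseteq[1,n]$ and $I_{\xi,1},\dots,I_{\xi,T}$. A cluster $S$ satisfies it if $|S|\in I_\xi$ and $|S\cap V_i|\in I_{\xi,i}$ for every $i$.

A clustering is *feasible* if every constraint is satisfied by one of its clusters, called the *host* of that constraint. For quota constraints we may also require the hosts to be distinct. Our results hold with or without this requirement.

**Example.** Let the vertices be author mentions, grouped by venue. A user may know that some author has between 40 and 60 papers, at least ten of them at ICML and none in a chemistry journal. This is one quota constraint, and stating it requires no access to individual records.

### 3.1. Locality of Repair

The constrained optimum may differ from $P$ almost everywhere. The next lemma shows that its large clusters can be adopted without its small ones.

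**Lemma 3.1.** *Let $Q$ be a clustering, $M=\mathrm{cost}(P)+\mathrm{cost}(Q)$, $0<\varepsilon\le1$ and $\tau_1>0$. There are $\tau\in[e^{-2/\varepsilon}\tau_1,\tau_1]$ and a clustering $C$ such that:*

1. *every cluster of $Q$ with more than $\tau$ vertices is a cluster of $C$, and all other clusters of $C$ have at most $\tau$ vertices;*
2. *$\mathrm{cost}(C)\le\mathrm{cost}(Q)+\mathrm{exc}(P)+\varepsilon M$;*
3. *$C$ is within $6M/\tau$ moves of $P$.*

The proof is in Appendix A.1. Constraints with small hosts can then be restored cheaply, which gives the following.

**Proposition 3.2.** *Let $Q$ be feasible, $M=\mathrm{cost}(P)+\mathrm{cost}(Q)$, $0<\varepsilon\le1$ and $\kappa=7e^{2/\varepsilon}/\varepsilon$. There is a feasible clustering of cost at most $\mathrm{cost}(Q)+\mathrm{exc}(P)+3\varepsilon M$ that*

*(a) for $\exists$-constraints, is within $\kappa L$ moves of $P$;*

*(b) for $m$ quota constraints, is within $\kappa\sqrt{mM}$ moves of $P$ and contains the hosts of $Q$ as clusters.*

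The proof is in Appendix A.2. The order $\sqrt M$ in (b) is necessary. If all similarities are zero and $P$ consists of singletons, then demanding a cluster of size $s$ gives $M=\binom s2$ for the optimal $Q$ and forces $s-1$ moves.

### 3.2. Hardness of Prohibitions

A *prohibition* is the negation of an $\exists$-constraint: it states that no cluster satisfies $\xi$. Unless *P = NP*, inequality (1) cannot be achieved in polynomial time even for a constant number of prohibitions.

**Theorem 3.3.** *For every $\varepsilon>0$ there is a fixed finite set of prohibitions under which correlation clustering with similarities in $\{0,1\}$ is NP-hard to approximate within $3/2-\varepsilon$. This holds even when a clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ is supplied.*

The proof is in Appendix A.3. Since the unconstrained ratio is below $3/2$, prohibitions are strictly harder. The next proposition explains the other restrictions in our results.

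**Proposition 3.4.**

*(a) Under the Exponential Time Hypothesis, feasibility of $\exists$-constraints cannot be decided in time $2^{o(L)}$ times a polynomial.*

*(b) If groups may overlap, feasibility of two quota constraints is NP-hard.*

*(c) Replace (2) by the total weight of disagreements under arbitrary signed weights. Unless FPT = W[1], no algorithm running in time $f(L)$ times a polynomial achieves a finite ratio, even for one $\exists$-constraint.*

The proof is in Appendix A.4.

## 4. Algorithm

We now state the main result and describe the procedures behind it.

**Theorem 4.1.** *Given a clustering $P$, a satisfiable set of constraints $\Xi$ and $0<\varepsilon\le1$, a deterministic algorithm finds a feasible clustering satisfying (1). Up to a polynomial in the input size, its running time is*

*(a) $(2L)^{L\cdot2^{O(1/\varepsilon)}}$ for $\exists$-constraints;*

*(b) $n^{m^4\cdot 2^{O(1/\varepsilon)}}$ for $m$ quota constraints.*

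**Corollary 4.2.** *For constant $\alpha$ and $\varepsilon$, one call to an unconstrained $\alpha$-approximation yields an $(\alpha+\varepsilon)$-approximation in both settings. For fixed $m$ and $t$, it also does so in polynomial time for any constraint of the form "there are $m$ distinct clusters whose counts of $t$ given features satisfy $\psi$", where $\psi$ is a polynomial-time predicate.*

For similarities in $\{0,1\}$, the constrained problems therefore inherit the ratio $1.485+\varepsilon$ of Cao et al. (2024). They also inherit the improvements in recent preprints, to $1.387$ (García-Soriano & Schohn, 2026) and to below $4/3$ (Azizeddin & Kipouridis, 2027).

**Corollary 4.3.** *For every fixed $k$, there is a polynomial-time approximation scheme for correlation clustering into exactly $k$ clusters, the $j$th of which must satisfy a given quota constraint $\xi_j$.*

These three statements are proved in Appendix A.8. By Proposition 3.2, it suffices to search near $P$. For quota constraints the radius can be linear in $n$, so we solve a relaxation and round it.

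### 4.1. LP Relaxation

A *fractional assignment* is a matrix $z\ge0$ with $\sum_\ell z_{v\ell}=1$ for every $v$. Define

$$F(z)=\sum_{u<v}\Big(a_{uv}+(1-2a_{uv})\sum_\ell z_{u\ell}z_{v\ell}\Big),\qquad \mathrm{mov}(z)=\sum_v\big(1-z_{v,p(v)}\big).$$

For integral $z$, these are the cost and the number of moves. Given a map $h$ from constraints to labels, let $K_h$ be the polytope of fractional assignments with

$$\sum_{v\in V}z_{v,h(\xi)}\in I_\xi,\qquad \sum_{v\in V_i}z_{v,h(\xi)}\in I_{\xi,i}\qquad\text{for all }\xi\text{ and }i,$$

where the intervals are read as real intervals.

The function $F$ is not convex. Near $P$, however, it can be approximated by one of a short list of linear functions.

**Proposition 4.4.** *Let $x$ be an integer and $\eta\in(0,1]$ a rational with $x^2\ge\mathrm{cost}(P)$ and $\eta x\ge1$. Suppose $K_h$ contains an integral $z^*$ with $\mathrm{mov}(z^*)\le x$. By solving $n^{O(\eta^{-4})}$ linear programs, we can find $z\in K_h$ with $\mathrm{mov}(z)\le x$ and $F(z)\le F(z^*)+14\eta x^2$.*

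The proof is in Appendix A.5.

### 4.2. Cycle-based Rounding Algorithm

The polytope $K_h$ describes flows in a network whose cycles are short, however many groups there are. Rounding along these cycles respects every quota, and the loss is only linear in the number of moves.

**Proposition 4.5.** *Given $z\in K_h$, we can find in polynomial time an integral $z'\in K_h$ with $F(z')\le F(z)+2(m+1)^2\,\mathrm{mov}(z)$. Zero entries of $z$ remain zero.*

The proof is in Appendix A.6. Algorithm 1 combines the two steps. If the hosts must be distinct, it uses only injective maps $h$.

**Algorithm 1** REPAIR$(P,\Xi,\varepsilon)$

1. Set $\eta\leftarrow1/\lceil64\kappa^2m/\varepsilon\rceil$.
2. For $x=\lceil\sqrt{\mathrm{cost}(P)}\rceil,\dots,n$:
   - If $x<(m+1)^2/\eta$, record every feasible clustering within $x$ moves of $P$.
   - Otherwise, for every map $h$, run Proposition 4.4, round any solution found by Proposition 4.5, and record the result.
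3. Return the cheapest recorded clustering.

### 4.3. Pattern Search

For $\exists$-constraints the radius does not depend on $n$, but exhaustive search would still take time $n^{\Theta(\kappa L)}$. We instead enumerate the abstract pattern of the moves and fill it in by bipartite matching.

**Proposition 4.6.** *Let $\Xi$ consist of $\exists$-constraints and let $x\ge L$ be an integer. Suppose a feasible $C^*$ is within $x$ moves of $P$. In time $(2x/\varepsilon)^{O(x)}$ times a polynomial, we can find a feasible $C$ with $\mathrm{cost}(C)\le\mathrm{cost}(C^*)+\varepsilon\,\mathrm{cost}(P)$.*

The proof is in Appendix A.7.

## 5. Related Work

Earlier work can be compared with ours by (1) the constraints it allows, (2) its use of an unconstrained solution, and (3) its techniques.

Arbitrarily many pairwise constraints admit a 3-approximation (van Zuylen & Williamson, 2009), and the optimal ratio is studied by Cao & Xu (2026a;b). Size bounds (Puleo & Milenkovic, 2015) and fairness (Chakraborty et al., 2025) have been imposed on all clusters at once, with ratios above the unconstrained one. Our results do not subsume these, since we constrain a bounded number of clusters. Approximation schemes are known when the total number of clusters is fixed (Giotis & Guruswami, 2006; Karpinski & Schudy, 2009). Theorem 4.1 allows any number of further clusters.

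Chakraborty et al. (2025) repair an unconstrained solution to make it fair, and Derakhshan et al. (2026) obtain the ratio $2\alpha+1$ by repair when the number of clusters is limited. Inequality (1) is closer in spirit to reoptimization (Böckenhauer et al., 2008), where approximation schemes often rely on a modification changing the optimum by only a constant. Here one $\exists$-constraint can change it by $\Theta(n)$, and one quota constraint by $\Theta(n^2)$.

Several of our tools adapt known ideas. The random threshold in Lemma 3.1 is a shifting argument (Hochbaum & Maass, 1985). Guessing a gradient and then solving a linear program is due to Arora et al. (1999), and we enumerate the guesses by an energy argument in the style of Frieze & Kannan (1999). Proposition 4.5 is pipage rounding (Ageev & Sviridenko, 2004) with a concave penalty. The gadget in Theorem 3.3 is a two-part version of the partition systems of Feige (1998).

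## 6. Conclusion

A bounded amount of existential feedback can be enforced exactly while keeping the approximation ratio of any unconstrained algorithm. This remains true when the feedback prescribes the size and composition of clusters, and it fails when the feedback is negated.

Our algorithms are not practical as stated, mainly because of their dependence on $\varepsilon$. It is open whether the factor $\log L$ can be removed from the exponent in Theorem 4.1(a). The best ratio achievable under a fixed set of prohibitions is also open.

# A. Proofs of Theoretical Statements

## A.1. Proof of Lemma 3.1

**The threshold.** Let $s_v\le t_v$ be the sizes of $P(v)$ and $Q(v)$ in increasing order, and let $d_v=|P(v)\triangle Q(v)|$. Then $d_v\ge t_v-s_v$ and $\sum_vd_v=2d(P,Q)\le2M$.

Call a cluster *large* if it has more than $\tau$ vertices, and *small* otherwise. Call $v$ *mixed* if $s_v\le\tau<t_v$. Choose $\ln\tau$ uniformly from $[\ln\tau_1-2/\varepsilon,\ln\tau_1]$. The probability that $v$ is mixed is at most

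$$\frac\varepsilon2\ln\frac{t_v}{s_v}\le\frac\varepsilon2\cdot\frac{d_v}{s_v}.$$

Hence we can fix $\tau$ so that

$$\sum_{v\text{ mixed}}s_v\le\varepsilon M.\tag{3}$$

**The exchange.** Let $C$ consist of the large clusters of $Q$, the unmixed part of each small cluster of $P$, and singletons for all remaining vertices. These sets are disjoint, because a vertex in a large cluster of $Q$ and a small cluster of $P$ is mixed. Each remaining vertex lies in a small cluster of $Q$, so if there is one then $\tau\ge1$. This proves claim 1.

Define $C'$ in the same way with $P$ and $Q$ interchanged. Counted with multiplicity, the pairs joined by $C$ and $C'$ are the pairs inside large clusters of $P$ and $Q$, together with the pairs of unmixed vertices inside small clusters of $P$ and $Q$. A mixed vertex $v$ lies in exactly one small cluster, which has size $s_v$. So (3) gives

$$\sum_{u<v}\big|C_{uv}+C'_{uv}-P_{uv}-Q_{uv}\big|\le\varepsilon M.$$

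The coefficients $1-2a_{uv}$ in (2) lie in $[-1,1]$. Therefore

$$\mathrm{cost}(C)+\mathrm{cost}(C')\le\mathrm{cost}(P)+\mathrm{cost}(Q)+\varepsilon M.$$

Claim 2 follows from $\mathrm{cost}(C')\ge\mathrm{OPT}$.

**The moves.** The unmixed part of a small cluster of $P$ keeps its label. Match a large cluster of $Q$ with a large cluster of $P$ if their intersection contains more than half of each. This is a matching, and we give each matched cluster of $Q$ its partner's label. All other clusters of $C$ receive spare labels.

A moved vertex $v$ is either mixed, or lies in two large clusters that are not matched to each other. In the first case, $s_v\ge\tau/2$ or $d_v\ge t_v-s_v>\tau/2$. In the second case, one of the two clusters has at least half of its vertices outside the other, so $d_v>\tau/2$. By (3), at most $(2/\tau)(\varepsilon M+2M)\le6M/\tau$ vertices move. ∎

## A.2. Proof of Proposition 3.2

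If $M=0$ then $P=Q$, and we take this clustering. Otherwise fix a host in $Q$ for every constraint.

In case (a), choose for each positive feature of each constraint a vertex of the host that has it. Let $W$ be the set of chosen vertices, and let $\tau_1=\varepsilon M/L$. In case (b), let $W$ be the union of the hosts, and let $\tau_1=\sqrt{\varepsilon M/m}$.

Take $\tau$ and $C$ from Lemma 3.1. For each small host $S$, remove the vertices of $S\cap W$ from their clusters in $C$ and make $S\cap W$ a cluster. Large hosts are not affected. In case (a), $S\cap W$ has all the required positive features, and it has no negative feature because it is a subset of $S$. In case (b), $S\cap W=S$. So the result is feasible. It has at most $n$ clusters, so there are enough spare labels.

Suppose this step removes $r$ vertices. Each lies in a cluster of size at most $\tau$ both before and after, so the cost rises by at most $2r\tau$. We have $r\le L$ in case (a) and $r\le m\tau$ in case (b). In both cases $2r\tau\le2\varepsilon M$, which gives the cost bound.

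The number of moves is at most $6e^{2/\varepsilon}M/\tau_1+r$. This is at most $6e^{2/\varepsilon}L/\varepsilon+L\le\kappa L$ in case (a), and at most $6e^{2/\varepsilon}\sqrt{mM/\varepsilon}+\sqrt{\varepsilon mM}\le\kappa\sqrt{mM}$ in case (b). ∎

## A.3. Proof of Theorem 3.3

We use the hardness of bounded-degree Label Cover (Raz, 1998; Feige, 1998). For every $\gamma>0$ there are an integer $\Delta$ and finite sets $\Sigma_1,\Sigma_2$ with the following property. An instance is a simple bipartite graph of maximum degree at most $\Delta$, with a map $\pi_e:\Sigma_1\to\Sigma_2$ on each edge. Values $\sigma_u\in\Sigma_1$ on the left and $\sigma_w\in\Sigma_2$ on the right satisfy $e=uw$ if $\pi_e(\sigma_u)=\sigma_w$. It is *NP*-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\gamma$ fraction can.

**Construction.** Take $\gamma<1/2$, $q=\Delta2^{|\Sigma_2|}$ and $s=\lceil4q/\gamma\rceil$.

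- For each node $u$, create a *core* of $s$ vertices. Its $i$th vertex has the single feature $(\mathrm{side}(u),i)$.
- For each edge $e$ and each $f:\Sigma_2\to\{0,1\}$, create a *connector* $(e,f)$ with the single feature $(\pi_e,f)$.

The similarity is 1 inside each core, and between a connector $(e,f)$ and the cores of both ends of $e$. All other similarities are 0. Let $N$ be the number of connectors. Each core is adjacent to at most $q$ of them.

A feature set is *allowed* in the following two cases.

- Its core features are exactly the $s$ left ones, and some $\sigma\in\Sigma_1$ has $f(\pi(\sigma))=1$ for all its connector features $(\pi,f)$.
- Its core features are exactly the $s$ right ones, and some $\sigma\in\Sigma_2$ has $f(\sigma)=0$ for all its connector features $(\pi,f)$.

Every other feature set is excluded by one prohibition, which lists its members as positive and all other features as negative. The features and prohibitions depend only on $\gamma$.

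**Completeness.** Suppose all edges are satisfied. For $e=uw$, place $(e,f)$ with the core of $u$ if $f(\sigma_w)=1$, and with the core of $w$ otherwise. Every cluster is allowed. Each connector is separated from one adjacent core and shares a cluster with fewer than $q$ other connectors. The cost is at most $N(s+q)\le(1+\gamma/4)Ns$.

**Soundness.** Suppose at most a $\gamma$ fraction of the edges can be satisfied, and consider a clustering that obeys the prohibitions. Every cluster contains at least $s$ core vertices, all from one side. Charge each connector for its disagreements with core vertices. It is separated from an entire adjacent core, so its charge is at least $s$.

Call a core *intact* if some cluster, its *home*, contains more than $(1-\gamma)s$ of its vertices. A core that is not intact contains at least $\gamma s^2/2\ge2qs$ separated pairs. We use these to charge a further $2s$ to each adjacent connector. No disagreement is charged twice.

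If the core of $u$ is intact, let $\sigma_u$ be a value that makes its home allowed. Choose all other values arbitrarily. On an unsatisfied edge $e=uw$, exactly a quarter of the connectors have $f(\pi_e(\sigma_u))=0$ and $f(\sigma_w)=1$. Consider such a connector.

- If one of its two cores is not intact, its charge is at least $3s$.
- Otherwise it lies in neither home. Its cluster meets at most one of its two cores, in $j<\gamma s$ vertices. Its charge is at least $(2s-j)+(s-j)\ge(3-2\gamma)s$.

The total cost is therefore at least $\big(1+(1-\gamma)^2/2\big)Ns$. The ratio between the two bounds tends to $3/2$ as $\gamma\to0$.

**The supplied clustering.** Placing every connector with its left core costs at most $(1+\gamma/4)Ns$. For a lower bound on $\mathrm{OPT}$, assign to the connectors of each edge pairwise disjoint perfect matchings between its two cores. This is possible because $s\ge2^{|\Sigma_2|}$. A connector and a pair in its matching form a triangle with similarities $1,1,0$, on which every clustering errs. These $Ns$ triangles share no pair, so $\mathrm{OPT}\ge Ns$. ∎

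## A.4. Proof of Proposition 3.4

(a) The reduction from SAT of Angell et al. (2022, Proposition 3.2) uses one positive feature per variable and one per clause. Under the hypothesis, 3-SAT has no algorithm subexponential in the number of variables plus clauses (Impagliazzo et al., 2001).

(b) Given a hypergraph, make each hyperedge a group, and add two vertices $v_1,v_2$ as singleton groups. Ask for a cluster that contains $v_1$, omits $v_2$ and meets every hyperedge, and for another with $v_1$ and $v_2$ interchanged. This is feasible exactly when the hypergraph is 2-colorable.

(c) Given a graph whose vertices have $L$ colors, use the colors as features and ask for a cluster having all of them. Put weight $0$ on edges and $-1$ on non-edges. A feasible clustering with disagreement weight zero exists exactly when some clique contains all colors. Deciding this is W[1]-hard (Fellows et al., 2009). ∎

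## A.5. Proof of Proposition 4.4

View the similarities and $P$ as symmetric matrices with unit diagonal, and let $R_{uv}=a_{uv}-P_{uv}$. Let $B$ have entries $1-2a_{uv}$ off the diagonal and zeros on it. Then $B=J-2P-2R+I$, where $J$ is the all-ones matrix.

Write $R_u$ for row $u$ of $R$, and let $H=\{u:\|R_u\|_1>x/\eta\}$. Since $\sum_u\|R_u\|_1=2\,\mathrm{cost}(P)\le2x^2$, we have $|H|\le2\eta x$.

**Claim.** *We can list a set $G$ of $n^{O(\eta^{-3})}$ vectors, all vanishing on $H$, with the following property. For every $\delta\in\{0,\pm1\}^V$ with $\|\delta\|_1\le x$, some $g\in G$ has $|(B\delta-g)_u|\le5\eta x$ for all $u\notin H$.*

We treat the terms of $B\delta$ in turn. The vector $J\delta$ is constant, with an integer value in $[-n,n]$.

The vector $P\delta$ is constant on each cluster of $P$, where it equals the sum of $\delta$ over that cluster. At most $1/\eta$ of these sums exceed $\eta x$ in absolute value. Replacing the others by zero gives a vector $b$ with $\|P\delta-b\|_\infty\le\eta x$. There are $n^{O(1/\eta)}$ possibilities for $b$.

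For $R\delta$, start with $y=0$. While some $u\notin H$ has $|\langle R_u,\delta-y\rangle|>\eta x$, add $\pm\eta^2R_u$ to $y$, using the sign of this inner product. We have $\|R_u\|_2^2\le\|R_u\|_1\le x/\eta$, so each step decreases $\|\delta-y\|_2^2$ by more than

$$2\eta^2\cdot\eta x-\eta^4\cdot x/\eta=\eta^3x.$$

Initially $\|\delta\|_2^2\le x$, so there are at most $\eta^{-3}$ steps. The final $y$ is $\eta^2$ times a signed sum of at most $\eta^{-3}$ rows, which leaves $n^{O(\eta^{-3})}$ possibilities. It satisfies $|(R\delta-Ry)_u|\le\eta x$ for all $u\notin H$.

Let $g=J\delta-2b-2Ry$ outside $H$, and $g=0$ on $H$. The error outside $H$ is at most $4\eta x+1\le5\eta x$. Listing all possibilities for $J\delta$, $b$ and $y$ proves the claim.

**The linear programs.** Let $p_\ell$ be the indicator vector of $P_\ell$. For a fractional assignment $z$, let $\delta_\ell=z_{\cdot\ell}-p_\ell$. Then

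$$F(z)=\mathrm{cost}(P)+\sum_\ell\langle Bp_\ell,\delta_\ell\rangle+\frac12\sum_\ell\langle B\delta_\ell,\delta_\ell\rangle.$$

If $\mathrm{mov}(z)\le x$, then for every label $\ell$ and vertex $u$,

$$\|\delta_\ell\|_1\le x,\qquad\sum_{\ell'}\|\delta_{\ell'}\|_1\le2x,\qquad\sum_{\ell'}|(\delta_{\ell'})_u|\le2.\tag{4}$$

Enumerate all ways of choosing $g_\ell\in G$ for at most $2/\eta$ labels and $g_\ell=0$ for the others. There are $n^{O(\eta^{-4})}$ choices. For each, solve

$$\begin{aligned}\min\quad&\widehat F(z)=\mathrm{cost}(P)+\sum_\ell\big\langle Bp_\ell+\tfrac12g_\ell,\ \delta_\ell\big\rangle\\ \text{s.t.}\quad&z\in K_h,\qquad\mathrm{mov}(z)\le x,\\&|(B\delta_\ell-g_\ell)_u|\le5\eta x\quad\text{for all }\ell\text{ and all }u\notin H.\end{aligned}\tag{5}$$

Among the solutions found, return the one with least $F$.

**Analysis.** Let $z$ be feasible for (5). For $u\in H$ we have $|(B\delta_\ell-g_\ell)_u|\le\|\delta_\ell\|_1\le x$. Summing separately over $u\notin H$ and $u\in H$, and using (4),

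$$|F(z)-\widehat F(z)|\le\tfrac12\big(5\eta x\cdot2x+x\cdot2|H|\big)\le7\eta x^2.$$

Now consider $z^*$. At most $2/\eta$ labels have $\|\delta^*_\ell\|_1>\eta x$, and for these the claim supplies a suitable $g_\ell$. For the other labels $\|B\delta_\ell^*\|_\infty\le\eta x$, so $g_\ell=0$ is suitable. Thus $z^*$ is feasible for one of the programs. The optimum $z$ of that program satisfies

$$F(z)\le\widehat F(z)+7\eta x^2\le\widehat F(z^*)+7\eta x^2\le F(z^*)+14\eta x^2.\qquad∎$$

## A.6. Proof of Proposition 4.5

Build a network in which every vertex of $V$ sends one unit of flow to a sink. For each of the at most $m$ labels $\ell$ in the image of $h$, create a node $\ell$ and a node $(\ell,i)$ for every group. Add arcs $(\ell,i)\to\ell$ and $\ell\to\text{sink}$.

For $v\in V_i$, the amount $z_{v\ell}$ travels on its own arc. This arc leads from $v$ to $(\ell,i)$ if $\ell$ is in the image of $h$, and to the sink otherwise. The quotas are then integer bounds on the flows of arcs.

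Every simple undirected cycle contains at most $c=(m+1)^2$ vertices of $V$. To see this, delete the sink and the nodes $\ell$. The cycle falls into at most $m+1$ pieces. Each piece stays within one group $i$ and alternates between vertices of $V$ and the at most $m$ nodes $(\ell,i)$. So each piece has at most $m+1$ vertices of $V$.

Define

$$\Psi(z)=F(z)+c\sum_{v,\ell}z_{v\ell}(1-z_{v\ell}).$$

Since $\sum_\ell z_{v\ell}(1-z_{v\ell})\le2(1-z_{v,p(v)})$, we initially have $\Psi(z)\le F(z)+2c\,\mathrm{mov}(z)$.

Suppose some arc has fractional flow. All supplies are integers, so the fractional arcs contain a simple undirected cycle, possibly formed by two parallel arcs. Push an amount $\lambda$ around it, where $\lambda$ ranges over the interval that keeps every arc between the floor and ceiling of its present flow. All quotas remain satisfied.

Let the cycle contain $r\le c$ vertices of $V$. Each has two entries of $z$ changed, by $+\lambda$ and $-\lambda$. The coefficient of $\lambda^2$ in $\Psi$ is therefore at most $2\binom r2-2cr\le0$. So $\Psi$ is concave in $\lambda$, and moving to one of the two ends of the interval does not increase it.

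This step makes another arc integral and leaves integral arcs unchanged. After polynomially many steps we reach an integral $z'$, and $F(z')=\Psi(z')\le F(z)+2c\,\mathrm{mov}(z)$. ∎

## A.7. Proof of Proposition 4.6

Let $Y=\mathrm{cost}(P)$ and $r_{uv}=|a_{uv}-P_{uv}|$. Say that $C$ *changes* a pair if $C_{uv}\ne P_{uv}$. The cost of such a pair goes from $r_{uv}$ to $1-r_{uv}$. Hence

$$\mathrm{cost}(C)=Y+d(P,C)-2\Gamma(C),\qquad\text{where }\Gamma(C)=\sum_{uv\text{ changed}}r_{uv}.\tag{6}$$

Let $\theta=\varepsilon/(12x)$ and $r(v)=\sum_{u\ne v}r_{uv}$. *Mark* a vertex $v$ if $r(v)>\theta Y$, and mark a label $\ell$ if $\sum_{v\in P_\ell}r(v)>\theta Y$. At most $2/\theta$ vertices and $2/\theta$ labels are marked.

**Patterns.** Consider a feasible assignment with at most $x$ moves. Fix a host for each constraint, and a vertex of the host that supplies each of its positive features. Represent each moved or supplying vertex by an abstract *role*. Represent each initial or final label of such a vertex by an abstract *slot*. There are $O(x)$ roles and slots. The *pattern* records:

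- the initial and final slot of each role;
- the host slot of each constraint;
- for each positive feature of each constraint, the role that supplies it, which must end in the host slot;
- for each role and slot, its identity if it is marked, and otherwise the fact that it is unmarked.

There are $(2x/\varepsilon)^{O(x)}$ patterns.

**The pattern nearly determines $\Gamma$.** Perform only the moves of marked vertices. Let $\Gamma_0$ be the sum of $r_{uv}$ over the pairs that this changes and whose two vertices both have marked initial labels. The value $\Gamma_0$ depends only on the pattern.

Consider a pair counted in exactly one of $\Gamma(C)$ and $\Gamma_0$. Pairs containing an unmarked moved vertex contribute at most $x\theta Y$ in total. Any other such pair is changed by $C$ and contains a vertex whose initial label is unmarked. In a changed pair, both initial labels are sources or targets of moves, and there are at most $2x$ such labels. These pairs therefore contribute at most $2x\theta Y$. Thus

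$$|\Gamma(C)-\Gamma_0|\le3x\theta Y.\tag{7}$$

**Minimizing the distance for a pattern.** Say that a label $\ell$ *fits* a slot $j$ if it has the recorded identity or marking, and the roles starting in $j$ can be mapped injectively into $P_\ell$ so that:

1. each role receives a vertex that has the recorded identity or marking, has every feature the role supplies, and has no negative feature of a constraint hosted at the role's final slot;
2. every vertex of $P_\ell$ with a negative feature of a constraint hosted at $j$ receives a role.

This asks for a bipartite matching that covers prescribed nodes, so it can be decided in polynomial time. The vertices in condition 2 must leave $j$, by condition 1. Hence any choice of distinct fitting labels for the slots gives a feasible assignment with this pattern. Conversely, every feasible assignment with this pattern arises in this way.

Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be the numbers of moves into and out of slot $j$, and let $\ell_j$ be its label. The number of changed pairs with exactly one moved vertex is

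$$\sum_j(\mathrm{in}_j+\mathrm{out}_j)\big(|P_{\ell_j}|-\mathrm{out}_j\big).$$

The number with two moved vertices is determined by the pattern. So a minimum-cost matching of slots to fitting labels minimizes $d(P,C)$ for the pattern.

We do this for every pattern and return the cheapest result. For the pattern of $C^*$ we obtain a feasible $C$ with $d(P,C)\le d(P,C^*)$. By (6) and (7), $\mathrm{cost}(C)\le\mathrm{cost}(C^*)+12x\theta Y=\mathrm{cost}(C^*)+\varepsilon Y$. ∎

## A.8. Proofs of Theorem 4.1 and Its Corollaries

**Theorem 4.1.** Let $Q$ be an optimal feasible clustering, so that $M=\mathrm{cost}(P)+\mathrm{OPT}_\Xi$. Let $C^*$ be the clustering from Proposition 3.2. It suffices to find a feasible clustering of cost at most $\mathrm{cost}(C^*)+\varepsilon M$. This gives (1) with $4\varepsilon$ in place of $\varepsilon$, and we then rescale.

For (a), apply Proposition 4.6 with $x=\lceil\kappa L\rceil$.

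For (b), consider the iteration of Algorithm 1 with $x=\min\{n,\lceil\kappa\sqrt{mM}\rceil\}$. It occurs because $x^2\ge\mathrm{cost}(P)$, and $C^*$ is within $x$ moves of $P$. If $x<(m+1)^2/\eta$, then $C^*$ itself is recorded.

Otherwise $\eta x\ge(m+1)^2$ and $x\le2\kappa\sqrt{mM}$. Let $h$ send each constraint to the label of its host in $C^*$. Propositions 4.4 and 4.5 give a feasible clustering whose cost exceeds $\mathrm{cost}(C^*)$ by at most

$$14\eta x^2+2(m+1)^2x\le16\eta x^2\le64\eta\kappa^2mM\le\varepsilon M.$$

The exhaustive iterations examine $n^{O(m^2/\eta)}$ assignments. The others solve $n^{O(m+\eta^{-4})}$ linear programs. Since $1/\eta=m\,2^{O(1/\varepsilon)}$, the time bound follows. ∎

**Corollary 4.2.** If $\mathrm{cost}(P)\le\alpha\,\mathrm{OPT}$, then (1) and $\mathrm{OPT}\le\mathrm{OPT}_\Xi$ give

$$\mathrm{cost}(C)\le\big(\alpha+(\alpha+1)\varepsilon\big)\mathrm{OPT}_\Xi,$$

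and we rescale $\varepsilon$. Since (1) is linear in $\mathrm{cost}(P)$, a guarantee in expectation transfers as well.

For the second statement, group the vertices according to which of the $t$ features they have. There are at most $(n+1)^{m2^t}$ ways to prescribe the group counts of $m$ nonempty clusters. For each one that satisfies $\psi$, run Algorithm 1 with single-point intervals and distinct hosts. Return the cheapest result. ∎

**Corollary 4.3.** Let $P$ be a constant-factor unconstrained approximation (Ailon et al., 2008; van Zuylen & Williamson, 2009). Run Algorithm 1 with $m=k$ and injective $h$, counting a clustering as feasible only if it has exactly $k$ clusters. Add to (5) the equations $z_{v\ell}=0$ for every $\ell$ outside the image of $h$. The proof of Proposition 4.4 is unchanged, and the rounding preserves these zeros.

Let $Q$ be an optimal solution. All its clusters are hosts, so the clustering given by Proposition 3.2(b) is $Q$ itself. The argument for Theorem 4.1(b) then yields cost at most $\mathrm{cost}(Q)+\varepsilon M$, where $M=\mathrm{cost}(P)+\mathrm{cost}(Q)=O(\mathrm{cost}(Q))$. ∎
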